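\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sample Complexity of Subsampled Bias Detection\\ without $\epsilon$-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias against a subgroup can be detected by comparing its histogram with a
reference histogram, bin by bin. As the number of bins is exponential in the
number $n$ of features, Martinez Matilla and Marecek proposed to compare only a
random sample of the bins. They bounded the sample size by means of the VC
dimension and the $\epsilon$-net theorem. Here, we prove their guarantee in a few
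lines, using only independence and the inequality $1-t\le e^{-t}$. The resulting
bound is stronger: if at least an $\epsilon$ fraction of the bins is violated,
then $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ samples give a false positive with
probability at most $\delta$, whatever the value of $n$. We also show that this is
sharp up to a factor of $1-\epsilon$, and correct the direction of an inequality
in the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Audits of AI systems, such as those motivated by the European AI Act, ask whether
the distribution of a subgroup is close to that of a reference population. The cost
of the answer depends on the distance chosen. For Wasserstein distances, the
convergence of empirical measures slows down with the dimension
\cite{fournier,weed}. This has prompted a search for alternatives, including the
Maximum Subgroup Discrepancy \cite{msd} and the supremum norm on histograms
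\cite{source}.

For the supremum norm, the main theorem of Martinez Matilla and Marecek
\cite[Section~5]{source} concerns a test that inspects $s$ random bins of a
histogram over $n$ features. When an $\epsilon$ fraction of the bins is outside the
tolerance, it bounds the probability of missing all of them by $\delta$, with
\begin{equation}\label{eq:old}
s=O\left(\frac{n\log n}{\epsilon}\log\frac{n\log n}{\epsilon}
+\frac1\epsilon\log\frac1\delta\right).
\end{equation}
The proof sketched there follows earlier work on event detection \cite{events}. It
introduces range spaces, bounds the VC dimension of half-spaces through Radon's
theorem, bounds the VC dimension of a union, and applies the $\epsilon$-net theorem
\cite{hw}. The test has since been implemented in a toolkit \cite{toolkit}, which
refers to \cite{source} for the guarantee. We are not aware of another proof in the
literature.

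Here, we observe that none of these four steps is needed. An $\epsilon$-net meets
\emph{every} large set in a family, whereas the test has to meet only \emph{one}
set, that of the violated bins, which is fixed before any sample is drawn. The
probability of missing one set can be written down exactly. This calculation is
classical, and we claim no novelty for it. It is the single-hypothesis case of the
Occam's razor argument of Blumer et al.\ \cite{occam}, and the usual analysis of a
repeated one-sided test in property testing \cite{pot,goldreich}. Our contribution
is to show that it gives the whole guarantee of \cite{source} and removes the first
term of \eqref{eq:old}. No cited result is used in our proofs.

\subsection{Notation}
Throughout, we write:
\begin{align*}
n&\triangleq\text{Number of encoded features}\\
b_j&\triangleq\text{Number of bins of feature $j$}\\
N&\triangleq b_1b_2\cdots b_n,\text{ the number of bins of the joint histogram}\\
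[N]&\triangleq\{1,\dots,N\}\\
\Sigma_N&\triangleq\{a\in\R^N_+:a_1+\dots+a_N=1\}\\
\ell_0(v)&\triangleq\text{Number of non-zero entries of a vector $v$.}
\end{align*}

\section{Problem Definition and a Motivating Example}\label{sec:problem}

We work in the setting of \cite{source}, with the bins listed under a single index
as $x_1,\dots,x_N\in\R^n$. A probability measure on the bins is identified with its
vector of masses in $\Sigma_N$. We are given a normalised reference histogram
$a\in\Sigma_N$, a threshold $\Delta>0$, and a test measure $\alpha^0$ with masses
$a^0_i=\alpha^0(x_i)$. The point-to-subspace query asks whether $\alpha^0$ belongs
to
\[
V=\{\tilde a\in\Sigma_N:|\tilde a_i-a_i|\le\Delta\text{ for all }i\in[N]\}.
\]
The \emph{vector of violations} $v\in\R^N_+$ has the entries
\[
v_i=\max\{|a^0_i-a_i|-\Delta,\,0\},
\]
and bin $i$ is \emph{violated} if $v_i>0$. Thus $\ell_0(v)$ counts the violated
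bins, and $\alpha^0\in V$ if and only if $\ell_0(v)=0$.

The violated bins need not form a half-space, or have any other geometric
structure. This suggests that the geometry of $\R^n$ should play no role in the
analysis.

\begin{example}\label{ex:pool}
Let $a_i=1/N$ for all $i$, and let $\Delta=1/(2N)$. Take any $A\subseteq[N]$ with
$|A|\ge2$, and obtain $\alpha^0$ from $a$ by moving all the mass of $A$ into one bin
of $A$. Then $|a^0_i-a_i|\ge1/N>\Delta$ for $i\in A$, and $|a^0_i-a_i|=0<\Delta$
for $i\notin A$. Hence, the set of violated bins is exactly $A$.
\end{example}

\section{The Subsampling Scheme}\label{sec:scheme}

Algorithm~\ref{alg:test} is Algorithm~2 of \cite{source} in our notation. As in the
main theorem there, the bins are drawn independently and uniformly. The answer TRUE
is the claim that $\alpha^0\in V$. It is a \emph{false positive} if in fact
$\alpha^0\notin V$.

\begin{algorithm}[ht]
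\caption{The subsampled query of \cite{source}}\label{alg:test}
\textbf{Input}: Test measure $\alpha^0$, reference $a\in\Sigma_N$, number of samples $s$

\textbf{Parameter}: Threshold $\Delta$

\textbf{Output}: True/False
\begin{algorithmic}[1]
\STATE Draw $I_1,\dots,I_s$ from $[N]$, independently and uniformly.
\FOR{$i=I_1,\dots,I_s$}
\IF{$|a^0_i-a_i|\ge\Delta$}
\STATE \textbf{return} FALSE
\ENDIF
\ENDFOR
\STATE \textbf{return} TRUE
\end{algorithmic}
\end{algorithm}

\section{Main Result}\label{sec:main}

We now determine the probability of the answer TRUE on every input. One definition
is enough.

\begin{defn}\label{def:reject}
The set of rejecting bins is $B=\{i\in[N]:|a^0_i-a_i|\ge\Delta\}$.
\end{defn}

\begin{theorem}\label{thm:main}
On every input, Algorithm~\ref{alg:test} returns TRUE with probability exactly
$(1-|B|/N)^s$. In particular, let $\epsilon,\delta\in(0,1)$. If
$\ell_0(v)\ge\epsilon N$ and
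\begin{equation}\label{eq:new}
s\ge\frac1\epsilon\ln\frac1\delta,
\end{equation}
then the probability of a false positive is at most $\delta$.
\end{theorem}

\begin{proof}
The algorithm returns TRUE if and only if all $s$ draws miss $B$. The set $B$
depends only on the input, so each draw misses it with probability $1-|B|/N$,
independently of the others. This gives the formula. Every violated bin lies in
$B$, so $\ell_0(v)\ge\epsilon N$ implies $|B|\ge\epsilon N$. By $1-t\le e^{-t}$ and
\eqref{eq:new},
\[
\Pr[\mathrm{TRUE}]=\Big(1-\frac{|B|}{N}\Big)^s\le(1-\epsilon)^s
\le e^{-\epsilon s}\le\delta.\qedhere
\]
\end{proof}

The right-hand side of \eqref{eq:new} is the second term of \eqref{eq:old}, and the
first term of \eqref{eq:old} is non-negative (we read it as $0$ for $n=1$).
Theorem~\ref{thm:main} therefore gives the bound \eqref{eq:old} for all $n$,
$\epsilon$ and $\delta$, and for every binning.

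Note that the error is one-sided: if $\max_i|a^0_i-a_i|<\Delta$, then $B$ is empty
and the answer is always TRUE. The boundary case $\max_i|a^0_i-a_i|=\Delta$ is a
matter of convention. It is excluded from $V$ in \cite[Section~2]{source} and
included in \cite[Section~4]{source}. To have it always accepted, replace
$\ge\Delta$ by $>\Delta$ in Algorithm~\ref{alg:test} and
Definition~\ref{def:reject}. The theorem and its proof are unchanged.

The guarantee also holds if one draws a uniformly random set of $s\le N$ distinct
bins. The probability of missing $B$ is then zero if $s>N-|B|$, and otherwise it is
$\prod_{j=0}^{s-1}\big(1-|B|/(N-j)\big)\le(1-|B|/N)^s$.

\subsection{The strength of the statement}

The wording of Theorem~\ref{thm:main} departs from that of \cite{source} in two
places. First, the error probability is given there as $\delta$, which we read, as
usual, as at most $\delta$. Second, the hypothesis is printed there as
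$\ell_0(v)\le\epsilon N$, while the accompanying proof treats inputs with exactly
$\epsilon N$ violations. Theorem~\ref{thm:main} covers those inputs, and all inputs
with more violations. The printed inequality is valid as the \emph{conclusion} to be
drawn from the answer TRUE: under \eqref{eq:new}, every input satisfies
\[
\Pr\big[\text{the answer is TRUE, yet }\ell_0(v)\le\epsilon N\text{ fails}\big]
\le\delta.
\]
Indeed, this event is empty if $\ell_0(v)\le\epsilon N$, and
Theorem~\ref{thm:main} applies otherwise.

The next proposition is not needed for the proof above. It shows that (i) the
statement is false if the printed inequality is taken as the hypothesis, (ii) the
bound \eqref{eq:new} is sharp for this algorithm, and (iii) $\epsilon$-nets could
not have provided a small sample that works for all test measures at once.

\begin{proposition}\label{prop:limits}
Let $\epsilon,\delta\in(0,1)$ and $s\ge1$, and let $a$ and $\Delta$ be as in
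Example~\ref{ex:pool}.
\begin{enumerate}
\item[(i)] If $N>\max\{2/\epsilon,\,2s/(1-\delta)\}$, then some $\alpha^0\notin V$
with $\ell_0(v)\le\epsilon N$ gives a false positive with probability greater than
$\delta$. Hence, no sample size depending only on $n,\epsilon,\delta$ suffices
under the hypothesis $\ell_0(v)\le\epsilon N$.
\item[(ii)] If $\epsilon N\ge2$ is an integer, then for some $\alpha^0$ with
$\ell_0(v)=\epsilon N$, the probability of a false positive is at most $\delta$
only if $s\ge\frac{1-\epsilon}{\epsilon}\ln\frac1\delta$.
\item[(iii)] If $s\le N-\max\{2,\epsilon N\}$, then for every outcome of the draws,
some $\alpha^0$ with $\ell_0(v)\ge\epsilon N$ passes all $s$ comparisons.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the test measures of Example~\ref{ex:pool}, for which $B=A$ and
$\ell_0(v)=|A|$.

(i) Take $|A|=2\le\epsilon N$. By Theorem~\ref{thm:main} and Bernoulli's
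inequality, a false positive has probability $(1-2/N)^s\ge1-2s/N>\delta$. For fixed
$n$, refining the binning makes $N$ arbitrarily large.

(ii) Take $|A|=\epsilon N$. A false positive has probability $(1-\epsilon)^s$. If
this is at most $\delta$, then
\[
\ln\frac1\delta\le s\ln\Big(1+\frac{\epsilon}{1-\epsilon}\Big)
\le\frac{s\epsilon}{1-\epsilon}.
\]

(iii) Let $A$ consist of the bins that were not drawn. Then
$|A|\ge N-s\ge\max\{2,\epsilon N\}$, and no draw lies in $B=A$.
\end{proof}

\section{Conclusions}

We have derived the guarantee for subsampled bias detection from the probability of
missing a single set. The sample size is explicit: for instance, $300$ samples
detect violations in $1\%$ of the bins with probability at least $0.95$. To audit
$M$ subgroups fixed in advance, one can replace $\delta$ by $\delta/M$ in
\eqref{eq:new} and take a union bound, even if all the subgroups share one sample.

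The independence of the dimension holds for a fixed fraction $\epsilon$ of violated
bins. Since $\ell_0(v)\,\Delta\le\sum_i|a^0_i-a_i|\le2$, such a fraction is
possible only if $\Delta\le2/(\epsilon N)$. Uniform subsampling is thus suited to
bias that is spread over many bins. For bias concentrated in a few bins, one may
wish to sample the bins in proportion to their mass instead.

\end{document}
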